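\documentclass[12pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{How dense must a linear vector channel be\\ to have a waterfall?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The replica analysis of linear vector channels predicts from the eigenvalue
spectrum alone whether the performance has a first-order transition, or
waterfall. We determine how dense the channel matrix must be for such a
transition to be possible. Let $\eps(n)$ be the least power per transmit
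antenna that leaks between cells when a large system is divided into cells of
at most $n$ transmit antennas. For independent uniform phase-shift keying (PSK)
inputs, a matched receiver and matrices of bounded norm, we prove that a jump in
the slope of the mutual information is at most
$2\limsup_n\eps(n)\sqrt{n/\ln\ln n}$. The order is sharp: for every PSK
alphabet we construct well-conditioned channels with
$\eps(n)=O(\sqrt{\ln\ln n/n})$ whose error rate is discontinuous. It follows
that linear and planar arrays with sufficiently fast decaying gains have no
waterfall. For strong exponential transmit correlation, in the limit of many
receive antennas, the spectral formula predicts a waterfall that does not exist.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

One of the most visible contributions of statistical mechanics to digital
communication is the discovery that optimal detection can undergo a first-order
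phase transition. In a heavily loaded code-division multiple-access system, the
error rate drops discontinuously when the signal-to-noise ratio (SNR) crosses a
critical value \cite{Tanaka}. The replica formula that describes this waterfall
is now a theorem for channel matrices with independent Gaussian elements
\cite{RP,BM}.

Takeda, Hatabu and Kabashima \cite{THK} extended the replica analysis to
channels with correlated elements. They argued that, if the matrix is
\emph{dense}, the random phases of the inputs act like a Haar rotation. The
performance, and with it the presence of a waterfall, then depends only on the
eigenvalue spectrum through a single function $G$. Their main example was the
Kronecker model with Toeplitz correlations. They later found by replica
calculations that for this model the scheme is an approximation, which is good
when the correlation is weak \cite{HTK}.

Some assumption of density is clearly needed. Every spectrum is realized by a
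diagonal matrix, and parallel scalar channels have no transition. On the other
hand, counting nonzero elements cannot be the right test, since all elements can
be made nonzero by a negligible perturbation. This leads to the question of the
title. We answer it in terms of the power that must cross cell boundaries when
the antennas are divided into cells of size $n$. A waterfall requires a leakage
of order $\sqrt{n\ln\ln n}$ per $n$ antennas at arbitrarily large scales, and
there are channels with a waterfall whose leakage never exceeds this order.

The closest earlier work concerns spin systems in random fields. Imry and Ma
\cite{IM} compared the boundary energy of a domain with the fluctuation
$\sqrt n$ of its bulk energy. Aizenman and Wehr \cite{AW} proved the resulting
rounding of first-order transitions in dimensions one and two, and Dario, Harel
and Peled \cite{DHP} obtained quantitative versions that do not need translation
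invariance. In the opposite direction, order is known to survive in long-range
and hierarchical random-field Ising models when the boundary energy grows as a
power of $n$ larger than $1/2$ \cite{DHM,OO}. These results do not cover
channels. The fields in a posterior distribution are correlated, the matrices
considered here have no underlying lattice, and no symmetry exchanges the two
phases of a waterfall or locates the transition. For Bayesian inference,
El Alaoui and Montanari \cite{EM} showed that local algorithms are optimal on a
wide class of amenable graphs for almost every amount of side information, which
leaves open whether jumps occur. We know of no earlier result that identifies
the critical leakage of a channel, even at the level of the exponent $1/2$.

Section 2 defines the model and the leakage. Section 3 states and proves the two
main theorems. Section 4 applies them to the error rate, to antenna arrays and
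to the Toeplitz correlation of \cite{THK}, and Section 5 is a summary. The
mean-field estimate needed for the construction is proved in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model definition}

Fix $S\ge2$ and let $\cA_S$ be the set of $S$-th roots of unity. The input $b$
is uniform on $\cA_S^K$, and the output is
\begin{equation}
r=\sqrt s\,Hb+\eta .
\end{equation}
Here $H$ is a complex matrix with $K$ columns, $s>0$ is the SNR, and $\eta$ has
independent circularly symmetric Gaussian components of variance one. The
receiver knows $H$ and $s$. In the notation of \cite{THK}, $N_r=N_0=1/s$.
Columns are called transmit antennas and rows receive antennas. We write
$\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and identify
a scalar with that multiple of the identity matrix.

For $R\succeq0$, let $I(R)$ be the mutual information in nats between $b$ and
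$R^{1/2}b+\eta$. Let $M(R)=\E(b-m)(b-m)^\dagger$, where $m$ is the posterior
mean. The channel above is equivalent to $R=sH^\dagger H$. Observations with
independent noises combine by adding their matrices $R$, so that
\begin{equation}\label{mono}
0\preceq M(R')\preceq M(R)\preceq1\qquad\text{if }R\preceq R' .
\end{equation}
We use the following identities \cite{GSV,PP}. They hold for any law of $b$ on
$\cA_S^K$, and hence also in the presence of other observations. For a fixed
matrix $X$, the mutual information $J(\gamma)$ between $b$ and
$\sqrt\gamma Xb+\eta$ is smooth and concave, and
\begin{equation}\label{immse}
J'(\gamma)=\E|X(b-m)|^2,\qquad
-J''(\gamma)\ge\E\|\Sigma\|_F^2\quad\text{when }X=1,
\end{equation}
where $\Sigma$ is the posterior covariance. We write $i(\gamma)$ for the mutual
information of one uniform symbol at SNR $\gamma$.

A \emph{channel sequence} is a sequence of deterministic matrices $H$ with
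$K\to\infty$ and $\sup\|H\|<\infty$, for which
\[
\cI(s)=\lim_{K\to\infty}K^{-1}I(sH^\dagger H)
\]
exists for all $s$. The limit always exists along a subsequence, and it is
concave. The sequence is \emph{well conditioned} if $H^\dagger H\succeq c$ for a
fixed $c>0$. It has a \emph{waterfall} at $s>0$ if
\[
\Delta(s)=\cI'(s-)-\cI'(s+)>0 .
\]
For well-conditioned sequences this is equivalent to a jump of the symbol error
rate, as shown in Section 4.1.

To measure density, consider a partition $\cP$ of all antennas, transmit and
receive, into cells. Its \emph{leakage} is
\begin{equation}
e(\cP)=\frac1K\sum_{l,k\text{ in different cells}}|H_{lk}|^2 .
\end{equation}
Let $\eps_H(n)$ be the minimum of $e(\cP)$ over partitions with at most $n$
transmit antennas in each cell, and put $\eps(n)=\limsup_{K\to\infty}\eps_H(n)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical scheme}

\subsection{The critical leakage}

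\begin{theorem}\label{thm1}
For every channel sequence and every $s>0$,
\begin{equation}\label{main}
\Delta(s)\le2\limsup_{n\to\infty}\eps(n)\sqrt{\frac n{\ln\ln n}} .
\end{equation}
In particular, there is no waterfall if $\eps(n)=o(\sqrt{\ln\ln n/n})$.
\end{theorem}

\begin{theorem}\label{thm2}
For every $S\ge2$ there are a constant $C$ and a well-conditioned channel
sequence with $\Delta(1)>0$, every member of which satisfies
\[
\eps_H(n)\le C\sqrt{\frac{\ln\ln n}n}\qquad\text{for all }n\ge3 .
\]
\end{theorem}

The reason for this order is as follows. A cell of $n$ antennas confuses two
noise levels that differ by a fraction $T/\sqrt n$ with probability
$e^{-\Theta(T^2)}$. A leakage of order $T/\sqrt n$ can correct all smaller
fluctuations. There are about $\ln n$ scales below $n$, so the uncorrected
fluctuations become summable when $T^2$ is a large multiple of $\ln\ln n$.

\subsection{Division into cells and proof of Theorem \ref{thm1}}

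Let $R=H^\dagger H$, and let $R_\cP$ be obtained from $R$ by erasing the
elements that join different cells of $\cP$.

\begin{lemma}\label{cut}
For every partition $\cP$,
\begin{gather}
I(sR)\le I(sR_\cP)\le I(sR)+2sKe(\cP),\label{cutI}\\
\|R-R_\cP\|_F^2\le4\|R\|Ke(\cP).\label{cutF}
\end{gather}
If $\cP$ refines $\cP'$, then $M(R_\cP)\preceq M(R_{\cP'})_\cP$.
\end{lemma}

\begin{proof}
For a cell $B$, let $b_B,r_B$ be its inputs and outputs. Revealing $b_{B^c}$
reduces the channel to the one with matrix $sR_{BB}$. Hence
$I(sR_\cP)=\sum_BI(b_B;r\,|\,b_{B^c})$. The same observation, applied to
$R_{\cP'}$, proves the last assertion. As the inputs are independent,
\[
\sum_BI(b_B;r_B)\le I(sR)\le\sum_BI(b_B;r\,|\,b_{B^c}).
\]
As the outputs are independent given $b$,
\[
I(b_B;r\,|\,b_{B^c})\le I(b_B;r_B)+I(b_{B^c};r_B\,|\,b_B)
+I(b_B;r_{B^c}\,|\,b_{B^c}).
\]
By \eqref{immse}, the last two terms are at most the signal powers leaking into
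and out of $B$. This gives \eqref{cutI}. Finally, write $H=H_0+H_1$, where $H_0$
is the part within cells, so that $\|H_0\|\le\|H\|$. The matrix $R_\cP$ is the
block-diagonal matrix closest to $R$ in Frobenius norm, and
$R-H_0^\dagger H_0=H^\dagger H_1+H_1^\dagger H_0$. This gives \eqref{cutF}.
\end{proof}

We now find a scale at which the estimator of a cell continues to work when the
noise is increased. Dilating the disorder is a device of Chatterjee
\cite{Chatterjee}, and searches through many scales are familiar from
quantitative rounding theorems such as \cite{DHP}.

\begin{proof}[Proof of Theorem \ref{thm1}]
Both sides of \eqref{main} scale in the same way with $H$, so we take $s=1$.
Derivatives of concave functions converge wherever the limit is differentiable.
We may therefore multiply $H$ by factors tending to one slowly from above, which
changes neither $\cI$ nor $\eps$, and assume that
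\begin{equation}\label{right}
K^{-1}\Tr RM(R)\to\cI'(1+).
\end{equation}
Let $A$ be a finite number larger than the upper limit in \eqref{main}, let
$0<\theta<1$, and let $J$ be a large integer. In this proof, $o(\cdot)$ refers
to $J\to\infty$, uniformly over all sufficiently large $K$.

\emph{Choice of scale.} Put $n_j=J^j$ for $J\le j\le2J$, so that
$\ln\ln n_j=(1+o(1))\ln J$. Take an optimal partition for each $n_j$, and let
$\cP_j$ be the common refinement of those with indices $j,\dots,2J$. Leakage is
subadditive under common refinement, so for large $J$ and $K$
\[
e(\cP_j)\le A\sqrt{\ln J/n_j}.
\]
By Lemma \ref{cut}, the numbers $\mu_j=K^{-1}\Tr M(R_{\cP_j})\in[0,1]$ increase
with $j$. Hence $\mu_j-\mu_{j-1}\le1/J$ for some $j$, which we make independent
of $K$ by passing to a subsequence. Put
\[
\cP=\cP_{j-1},\qquad\cP'=\cP_j,\qquad n=n_j,\qquad
\delta=\theta\sqrt{\ln J/n}.
\]

\emph{Change of noise level.} Let $y=R_{\cP'}^{1/2}b+\eta$. Write $\E$ for
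expectation when the noise variance is $1$ and $\E'$ when it is $1+\delta$.
Define
\[
\hat x=\E[b\,|\,y],\qquad
\check x_B=\E[b_B\,|\,y,b_{B^c}]\quad(B\in\cP),
\]
and use these same functions of $(b,y)$ under $\E'$. By orthogonality,
$\E|\hat x-\check x|^2=K(\mu_j-\mu_{j-1})\le K/J$.

In $k$ complex dimensions, the likelihood ratio of the two noise laws has second
moment $(1-\delta^2)^{-k}$ under $\E$. On a cell $B'\in\cP'$ both estimators
involve at most $n$ noise components, and $(1-\delta^2)^{-n}=J^{\theta^2+o(1)}$.
Since $|(\hat x-\check x)_{B'}|^2\le4|B'|$, where $|B'|$ counts transmit
antennas, two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{close}
\E'|\hat x-\check x|^2
\le J^{\theta^2/2+o(1)}\sum_{B'}\bigl(4|B'|\,\E|(\hat x-\check x)_{B'}|^2\bigr)^{1/2}
\le2KJ^{(\theta^2-1)/2+o(1)}=o(K).
\end{equation}
For $B\in\cP$, the vector $\check x_B$ depends only on $b_B$ and on the
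projection of $\eta$ onto the span of the columns of $R_{\cP'}^{1/2}$ indexed by
$B$. This span has dimension at most $n/J$, so the two laws of the projection
are within $o(1)$ in total variation. With $|x|_\cP^2=x^\dagger R_\cP x$, summing
over $B$ and using Lemma \ref{cut} yields
\begin{equation}\label{fine}
\E'|b-\check x|_\cP^2\le\Tr R_\cP M(R_\cP)+o(K)\le\Tr R_\cP M(R)+o(K).
\end{equation}

\emph{Comparison of slopes.} Let $t=1/(1+\delta)$. By \eqref{mono} and
\eqref{cutF}, exchanging $R$, $R_\cP$ and $R_{\cP'}$ in a trace against any
error matrix $M$ costs $o(K)$. Under $\E'$, $\hat x$ is one possible estimator
for the channel $tR_{\cP'}$. Thus \eqref{close} and \eqref{fine} imply
\[
\Tr R_{\cP'}M(tR_{\cP'})\le\E'|b-\hat x|_\cP^2+o(K)\le\Tr RM(R)+o(K).
\]
The left side is the slope of $s\mapsto I(sR_{\cP'})$ at $t$. By \eqref{cutI}
and concavity,
\[
\frac{I(R)-I(tR)}{K(1-t)}
\le\frac{I(R_{\cP'})-I(tR_{\cP'})}{K(1-t)}+\frac{2e(\cP')}\delta
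\le\frac{\Tr RM(R)}K+o(1)+\frac{2A}\theta .
\]
As $K\to\infty$, the left side tends to a limit that is at least $\cI'(1-)$. By
\eqref{right}, $\Delta(1)\le2A/\theta+o(1)$. Now let $J\to\infty$ and
$\theta\to1$, and let $A$ decrease to the upper limit.
\end{proof}

\subsection{Effect of a few dense rows}

For Theorem \ref{thm2} we repeatedly join two copies of a channel by a small
number of dense rows. Consider $N$ transmit antennas, and let $Z$ be an
$L\times N$ matrix of independent circularly symmetric Gaussian elements of
variance $\sigma/N$, where $1\le L\le N$. Put
\[
\kappa=L/N,\qquad\psi(E)=\ln(1+\sigma E).
\]
By a \emph{profile} we mean a bounded, differentiable, concave function $f$ on
$[0,\infty)$ with $0\le f'\le1$. Define
$f^*(E)=\sup_{\gamma\ge0}\{f(\gamma)-\gamma E\}$, which is convex and continuous
on $[0,1]$, and
\begin{align}
\cT f(\gamma)&=\min_{0\le E\le1}\{f^*(E)+\gamma E+\kappa\psi(E)\}\label{T1}\\
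&=\min_{0\le E\le1}\bigl\{f(\gamma+\kappa\psi'(E))
+\kappa\psi(E)-\kappa E\psi'(E)\bigr\}.\label{T2}
\end{align}
The two expressions agree because $f$ and $\psi$ are the minima of their tangent
lines. By \eqref{T1}, $\cT f$ is concave with slopes in $[0,1]$, and every
minimizer is a supergradient. By \eqref{T2}, $|\cT f(\gamma)-\cT g(\gamma)|$ is
at most the maximum of $|f-g|$ on $[\gamma,\gamma+\kappa\sigma]$.

The map $\cT$ is the mean-field description of the new rows. It turns a steep
decrease of the slope into a jump, with no loss of height.

\begin{lemma}\label{shock}
Let $\sigma=1$ and $\kappa\le\gamma_1<\gamma_2$. Let $f$ be a profile, put
$a=f'(\gamma_1)$ and $a'=f'(\gamma_2)$, and suppose that
$\gamma_2-\gamma_1<\kappa(a-a')/8$. Then there is a point of
$[\gamma_1-\kappa,\gamma_2]$ such that the slope of $\cT f$ is at least $a$ to
its left and at most $a'$ to its right.
\end{lemma}

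\begin{proof}
On $[a',a]$ the slopes of $f^*$ lie in $[-\gamma_2,-\gamma_1]$. Thus $f^*$ lies
below its chord by at most $(\gamma_2-\gamma_1)(a-E)(E-a')/(a-a')$. Since
$\psi''\le-1/4$, the function $\kappa\psi$ lies above its chord by at least
$\kappa(a-E)(E-a')/8$. Therefore no $E\in(a',a)$ is a minimizer in \eqref{T1},
whatever $\gamma$ is.

A minimizer $E$ remains one when $\psi$ is replaced by its tangent at $E$. Hence
$E=f'(\gamma+\kappa\psi'(E))$, so that $f'(\gamma+\kappa)\le E\le f'(\gamma)$.
This places the jump in the stated interval.
\end{proof}

We shall take $\kappa$ only slightly larger than $N^{-1/2}$. The fluctuations of
the old channel are then almost as large as the effect of the new rows, and they
cannot be treated as an error term. The next lemma keeps them inside a random
profile, to which the mean-field description applies with a much smaller error.
It is proved in Appendix B.

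\begin{lemma}\label{random}
Fix $\sigma,D,C_0,x>0$. Let $0\preceq R_0\preceq C_0$ be an $N\times N$ matrix,
and put
\[
f(\gamma)=\frac{I(R_0+\gamma)-I(R_0)}N,\qquad
f_Z(\gamma)=\frac{I(R_0+Z^\dagger Z+\gamma)-I(R_0)}N .
\]
There is a random profile $f^\omega$ such that, for $0\le\gamma\le D\kappa$,
\begin{gather}
|f(\gamma)-\E f^\omega(\gamma)|+|\E f_Z(\gamma)-\E\cT f^\omega(\gamma)|
+\sqrt{\Var f_Z(\gamma)}\le C\kappa L^{-c},\label{mean}\\
\PP\Bigl(\max_{[0,D\kappa]}|f^\omega-f|>x\kappa\Bigr)
\le C\bigl(e^{-c\kappa^2N}+L^{-c}\bigr).\label{tail}
\end{gather}
The constants $C,c>0$ depend only on $\sigma,D,C_0,x$.
\end{lemma}

Let us say that an $N\times N$ matrix $A\succeq0$ \emph{drops from $a$ to $a'$
within $w$ of $\gamma$} if
\[
N^{-1}\Tr M(A+\gamma-w)\ge a,\qquad N^{-1}\Tr M(A+\gamma+w)\le a'.
\]
This property is inherited by $A\oplus A$ and by larger widths $w\le\gamma$. We
first produce one steep drop, and then show how to make a drop steeper.

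\begin{lemma}\label{base}
There are $a_0>a_0'$, $\gamma_0\in[1,3]$ and $C_1$ with the following property.
For every $w\in(0,1)$ and all large $N$, some $N\times N$ matrix
$0\preceq A_0\preceq C_1$ drops from $a_0$ to $a_0'$ within $w$ of $\gamma_0$.
\end{lemma}

\begin{proof}
Put $h=\ln S-i(2)>0$ and $\kappa=h/\ln\sigma$. As $\sigma\to\infty$,
$\kappa\psi\to h$ uniformly on compact subsets of $(0,1]$. The function $i^*$ is
nonincreasing, and $i^*(0)=\ln S>i(1)+h$. Choose $E_1\in(0,i'(3))$ with
$i^*(E_1)>i(1)+h$. For large $\sigma$, consider \eqref{T1} with $f=i$.

At $\gamma=1$ the choice $E=i'(1)$ beats every $E\le E_1$. At $\gamma=3$ the
choice $E=0$ beats every $E\ge E_1$, because $\ln S<i(3)+h$. For all
$\gamma\in[1,3]$ the choice $E=i'(\gamma)$ beats $E_1$, because
$i^*(E_1)+\gamma E_1-i(\gamma)$ has a positive minimum on $[1,3]$. The sets of
$\gamma$ having a minimizer above, respectively below, $E_1$ are thus closed and
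nonempty, and they cover $[1,3]$. At a common point $\gamma_0$ the slope of
$\cT i$ jumps.

Fix such a $\sigma$, with $\kappa<1$, and take $a_0>a_0'$ strictly inside the
jump. Apply Lemma \ref{random} with $R_0=0$, $L=\lceil\kappa N\rceil$, $D$ large
and $x$ arbitrarily small. It gives $f_Z\to\cT i$ in probability on $[0,4]$ as
$N\to\infty$. Moreover $\|Z\|^2\le5\sigma$ with probability tending to one
\cite{Vershynin}. By concavity, $A_0=Z^\dagger Z$ has the required property with
probability tending to one.
\end{proof}

\begin{lemma}\label{step}
Fix $C_0$ and $\Delta_0\in(0,1]$, and put $\zeta=\Delta_0/100$. Let $\sigma=1$
and $\kappa\le1/6$. Suppose that $0\preceq A\preceq C_0$ drops from $a$ to
$a'\le a-\Delta_0$ within $\zeta\kappa$ of $\gamma_*\in[1/2,4]$. Then, with
probability at least $3/4$, the matrix $A+Z^\dagger Z$ drops from $a-\nu$ to
$a'+\nu$ within $\zeta\kappa/2$ of a point $\gamma_{**}$, where
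\[
|\gamma_{**}-\gamma_*|\le2\kappa,\qquad
\nu=C\bigl(e^{-c\kappa^2N}+L^{-c}\bigr),
\]
and $C,c>0$ depend only on $C_0$ and $\Delta_0$.
\end{lemma}

\begin{proof}
Put $w=\zeta\kappa$. Use Lemma \ref{random} with $R_0=A+\gamma_*-3\kappa$, $D=5$
and $x=\zeta^2$. Then $f'(3\kappa-w)\ge a$ and $f'(3\kappa+w)\le a'$. By Lemma
\ref{shock}, the slope of $\cT f$ jumps from at least $a$ to at most $a'$ at some
$\gamma^\circ\in[2\kappa-w,3\kappa+w]$.

Let $a_\omega$ and $a'_\omega$ be the slopes of $f^\omega$ at $3\kappa-2w$ and
$3\kappa+2w$. Compare them with the chords of $f^\omega$ over
$[3\kappa-2w,3\kappa-w]$ and $[3\kappa+w,3\kappa+2w]$. By \eqref{mean},
\begin{equation}\label{meanslope}
\E a_\omega\ge a-CL^{-c},\qquad\E a'_\omega\le a'+CL^{-c}.
\end{equation}
Let $\Omega$ be the event that $|f^\omega-f|\le\zeta^2\kappa$ on $[0,5\kappa]$.
On $\Omega$ the same chords give $a_\omega\ge a-2\zeta$ and
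$a'_\omega\le a'+2\zeta$. Lemma \ref{shock} then shows that the slope of
$\cT f^\omega$ jumps from at least $a_\omega$ to at most $a'_\omega$ at some
point $\gamma^\omega$.

Between $\gamma^\omega$ and $\gamma^\circ$, the slopes of $\cT f^\omega$ and
$\cT f$ differ by at least $\Delta_0/2$, with a constant sign. On $\Omega$ the
functions themselves differ by at most $\zeta^2\kappa$ on $[0,4\kappa]$. Hence
$|\gamma^\omega-\gamma^\circ|\le4\zeta^2\kappa/\Delta_0<w/4$.

Consequently the slope of $\cT f^\omega$ on
$[\gamma^\circ-w/2,\gamma^\circ-w/4]$ is at least $a_\omega$ on $\Omega$. It is
at least $a_\omega-1$ in any case. By \eqref{mean} and \eqref{meanslope}, the
chord of $\E f_Z$ over this interval has slope at least
$a-\PP(\Omega^c)-CL^{-c}$. In the same way, its chord over
$[\gamma^\circ+w/4,\gamma^\circ+w/2]$ has slope at most
$a'+\PP(\Omega^c)+CL^{-c}$. Chebyshev's inequality at the four endpoints gives
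the same bounds for $f_Z$, with a larger $C$, with probability at least $3/4$.
Concavity of $f_Z$ and \eqref{tail} complete the proof, with
$\gamma_{**}=\gamma_*-3\kappa+\gamma^\circ$.
\end{proof}

\subsection{A hierarchical channel and proof of Theorem \ref{thm2}}

The geometry is that of Dyson's hierarchical model \cite{Dyson}. The norm is
controlled by a moving barrier in the manner of \cite{BSS}.

\begin{proof}[Proof of Theorem \ref{thm2}]
Take $a_0,a_0',\gamma_0,C_1$ from Lemma \ref{base}. Put $\Delta_0=(a_0-a_0')/2$,
$\zeta=\Delta_0/100$ and $C_0=C_1+401$. For $j\ge1$ let
\[
N_j=2^jN_0,\qquad
L_j=\bigl\lceil\alpha N_02^{j/2}\sqrt{\ln(j+2)}\bigr\rceil,\qquad
\kappa_j=L_j/N_j .
\]
Then $\kappa_{j+1}\ge\kappa_j/2$, and
$\kappa_j\le2\alpha2^{-j/2}\sqrt{\ln(j+2)}$ when $\alpha N_0\ge1$. Fix $\alpha>0$
so small that this bound implies $\sum_j\sqrt{2\kappa_j}\le1/400$.

Let $\nu_j$ be the loss in Lemma \ref{step} for $N_j$ and $L_j$. Since
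$\kappa_j^2N_j\ge\alpha^2N_0\ln(j+2)$, the sum $\sum_j\nu_j$ tends to zero as
$N_0\to\infty$. Also $\kappa_1\ge\alpha/2$. We can therefore fix $N_0$ so large
that $\sum_j\nu_j\le\Delta_0/2$ and that Lemma \ref{base} supplies $A_0$ with
width $\zeta\kappa_1$. We construct
\[
A_j=(A_{j-1}\oplus A_{j-1})+Z_j^\dagger Z_j,
\]
where $Z_j$ is a suitable realization of the $L_j\times N_j$ Gaussian matrix with
$\sigma=1$.

\emph{The norm.} Put $u_j=C_1+400+\sum_{k=1}^j\sqrt{\kappa_k}\le C_0$. We
maintain
\begin{equation}\label{barrier}
A_j\preceq u_j,\qquad
t_j:=\frac1{N_j}\Tr(u_{j+1}-A_j)^{-1}
\le\frac1{400}+\sum_{k=1}^j\sqrt{2\kappa_k}.
\end{equation}
This holds for $j=0$. Assume it for $j-1$ and put
$Q=(u_j-A_{j-1}\oplus A_{j-1})^{-1}$, so that $\|Q\|\le\kappa_j^{-1/2}$. For a
real standard Gaussian matrix $X$ with $L$ rows and a real matrix $Y$, the
Chevet--Gordon inequality states that $\E\|XY\|\le\|Y\|_F+\sqrt L\|Y\|$
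\cite{Gordon}. Diagonalize $Q$ and apply it to the real and imaginary parts of
$Z_j$. This gives
\[
\E\|Z_jQ^{1/2}\|\le\sqrt2\,\bigl(t_{j-1}^{1/2}+\kappa_j^{1/4}\bigr)<1/4 .
\]
With probability at least $3/4$ we thus have $\|Z_jQ^{1/2}\|\le1$, which means
$A_j\preceq u_j$. In that case, adding $Z_j^\dagger Z_j$ changes the resolvent at
$u_{j+1}$ by a positive matrix of rank at most $L_j$ and norm at most
$\kappa_{j+1}^{-1/2}$. Hence $t_j\le t_{j-1}+\sqrt{2\kappa_j}$, and
\eqref{barrier} holds for $j$.

\emph{The drop.} At each level we choose $Z_j$ so that both \eqref{barrier} and
the conclusion of Lemma \ref{step} hold. By induction, $A_j$ drops from
$a_0-\sum_{k\le j}\nu_k$ to $a_0'+\sum_{k\le j}\nu_k$ within $\zeta\kappa_{j+1}$
of a point $\gamma_j$, and $|\gamma_j-\gamma_{j-1}|\le2\kappa_j$. The height
stays at least $\Delta_0$ and $\gamma_j$ stays in $[1/2,4]$, so the lemma remains
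applicable. Let $\gamma_\infty=\lim\gamma_j$.

The $j$-th channel has $K=N_j$. Its rows are those of all copies of $A_0^{1/2}$
and $Z_1,\dots,Z_j$, together with those of $\sqrt{\gamma_\infty}$ times the
identity. Its Gram matrix $R_j=A_j+\gamma_\infty$ lies between $1/2$ and $C_0+4$.
The quantity $I(sR_j)/N_j$ is bounded and increases with $j$, so it converges.
For $s<1<s'$ and large $j$,
\[
sR_j\preceq A_j+\gamma_j-\zeta\kappa_{j+1},\qquad
s'R_j\succeq A_j+\gamma_j+\zeta\kappa_{j+1}.
\]
By \eqref{mono}, $N_j^{-1}\Tr R_j[M(sR_j)-M(s'R_j)]\ge\Delta_0/2$. Therefore
$\Delta(1)\ge\Delta_0/2$.

\emph{The leakage.} Let $N_k\le n<N_{k+1}$ with $k<j$, and take the blocks of
level $k$ as cells. Only rows of higher levels leak. Since
$\|Z_l\|_F^2\le C_0L_l$,
\[
\eps_H(n)\le C_0\sum_{l>k}\kappa_l\le C2^{-k/2}\sqrt{\ln(k+2)}
\le C'\sqrt{\ln\ln n/n}.
\]
For $n\ge N_j$ the leakage is zero, and the values $3\le n<N_0$ are absorbed in
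the constant.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application}

\subsection{Symbol error rate}

Let $P_b(s)$ be the error probability of the optimal symbol-wise detector,
averaged over the $K$ symbols.

\begin{proposition}\label{ber}
For a well-conditioned channel sequence, consider $P_b(s-\delta)-P_b(s+\delta)$
as $K\to\infty$ and then $\delta\to0$. It tends to zero if $\Delta(s)=0$, and it
stays bounded away from zero if $\Delta(s)>0$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$ with $(s/2)H^\dagger H\succeq\gamma$, let $\delta<s/2$, and choose
an index $k$ uniformly at random. The observation is equivalent to a scalar
observation $y$ of $b_k$ at SNR $\gamma$, together with a remainder whose noise
is independent. Let $\pi$ and $\pi'$ be the posterior laws of $b_k$ given the
remainder, at $s-\delta$ and $s+\delta$. They can be coupled so that
$\E[\pi'|\pi]=\pi$. Let $\phi_1(\pi)$ and $\phi_2(\pi)$ be the least error
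probability and the least mean square error of the scalar channel with prior
$\pi$. Then $d_q=\E\phi_q(\pi)-\E\phi_q(\pi')$ is the decrease of $P_b$ for
$q=1$, and of $K^{-1}\Tr M$ for $q=2$.

Both functions are continuous and concave on the simplex. They are strictly
concave, because equality in the concavity inequality forces two priors to share
an optimal rule, and the rule determines the prior. Indeed, the posterior mean
gives the gradient of $\ln\sum_a\pi_ae^{2\sqrt\gamma\re(\bar ay)}$, which
determines $\pi$. For detection, the symbols lie on a circle, so exactly those
with $\pi_a>0$ have decision regions of positive area. The boundaries between
adjacent regions determine the ratios of their weights.

By Jensen's inequality,
\[
d_q\ge\E\bigl[2\phi_q\bigl(\tfrac{\pi+\pi'}2\bigr)-\phi_q(\pi)-\phi_q(\pi')\bigr].
\]
Compactness now shows that $d_q\to0$ if and only if $\E|\pi-\pi'|\to0$. So
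$d_1\to0$ if and only if $d_2\to0$. By \eqref{mono} and \eqref{immse}, $d_2$ is
within constant factors of the decrease in the slope of $K^{-1}I(sH^\dagger H)$.
\end{proof}

In particular, the error rate of the channel in Theorem \ref{thm2} is
discontinuous.

\subsection{Linear and planar arrays}

\begin{proposition}\label{array}
Let $d\in\{1,2\}$. Suppose that the transmit and receive antennas of a channel
sequence have positions $x_k$ and $x'_l$ in $\mathbb R^d$, with a bounded number
of transmit antennas in each unit cube. If
\begin{equation}\label{moment}
\sup_K\frac1K\sum_{l,k}|H_{lk}|^2|x'_l-x_k|^p<\infty
\end{equation}
for $p=d/2$, then there is no waterfall at any SNR. The statement is false for
every $0\le p<d/2$.
\end{proposition}

\begin{proof}
A randomly shifted grid of side $\ell$ has $O(\ell^d)$ transmit antennas in each
cell. It separates two points at distance $u$ with probability at most
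$\min(1,du/\ell)\le(du/\ell)^{d/2}$. Thus $\eps(n)=O(n^{-1/2})$, and Theorem
\ref{thm1} applies.

Conversely, place the blocks of Theorem \ref{thm2} on nested intervals or
rectangles of diameter $O(N_j^{1/d})$, with every receive antenna inside its
block. The left side of \eqref{moment} is then at most
$C+C\sum_j\kappa_jN_j^{p/d}$, which is finite for $p<d/2$.
\end{proof}

The first assertion covers every convolution channel on $\mathbb Z$ or
$\mathbb Z^2$ with bounded frequency response and
$\sum_x|x|^{d/2}|h_x|^2<\infty$. It includes all two-dimensional intersymbol
interference of finite range.

\subsection{Correlation matrices of Toeplitz type}

For a matched receiver, the replica-symmetric free energy of \cite{THK} amounts
to the prediction
\begin{equation}\label{RS}
\cI_G(s)=\min_{0\le E\le1}\{i^*(E)-G(-sE)\}.
\end{equation}
Here $G(0)=0$ and $G'(-z)=1/z-\Lambda$, where
$z=\int\rho(d\lambda)/(\Lambda+\lambda)$ and $\rho$ is the limiting spectrum of
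$H^\dagger H$. In the Kronecker model of \cite{THK} the transmit correlation is
$R_t=(t^{|j-k|})$ with $0<t<1$. If the number of receive antennas is sent to
infinity first, then $H^\dagger H$ tends to $R_t$.

\begin{proposition}
A channel sequence with $H^\dagger H=R_t$ has no waterfall and no jump of $P_b$,
for any $t\in(0,1)$. For every $S$ and all $t$ sufficiently close to one, the
slope of the prediction \eqref{RS} has a jump.
\end{proposition}

\begin{proof}
The matrices $R_t$ are bounded and well conditioned. We may take
$H_{lk}=\sqrt{1-t^2}\,t^{l-k}$ for $k\le l<K$, $H_{Kk}=t^{K-k}$, and $H_{lk}=0$
for $l<k$. The first assertion then follows from Propositions \ref{array} and
\ref{ber}.

Put $\chi=(1+t^2)/(1-t^2)$. By Szeg\H o's theorem, $\rho$ is the law of
$(\chi-\sqrt{\chi^2-1}\cos\varphi)^{-1}$ for uniform $\varphi$. Integration gives
$\Lambda z=1-(\Lambda^2+2\chi\Lambda+1)^{-1/2}$, so that $g=G'(-z)$ satisfies
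\begin{equation}\label{cubic}
zg=\frac{1-g^2}{2\chi g-1-g^2},\qquad\frac{1-t}{1+t}<g<1 .
\end{equation}
It follows that $g$ decreases and $zg$ strictly increases with $z$. Put
$\Psi(w)=-G(-\chi w)$. For $x=\Psi'(w)=\chi g$, equation \eqref{cubic} reads
$wx(2x-1-g^2)=1-g^2$. Hence $x\le1+(2w)^{-1/2}$ and $2wx^2\ge1-x^2/\chi^2$.
Integrating these bounds gives
\begin{equation}\label{Psi}
\Psi(w)\le w+\sqrt{2w},\qquad\liminf_{t\to1}\Psi(w)\ge\sqrt{2w}.
\end{equation}

Since $\ln S-i(\gamma)$ decays exponentially, $\ln S-i^*(E)=O(E\ln(1/E))$ as
$E\to0$. Suppose that a small $E_0>0$ is a minimizer in \eqref{RS} for some
$s=\chi u$. Comparison with $E=1$, where $i^*=0$, gives
$u+\sqrt{2u}\ge i^*(E_0)\ge\frac12\ln S$. So $u\ge u_0$ for an absolute constant
$u_0>0$. Comparison with $E=0$ then gives $\Psi(u_0E_0)\le CE_0\ln(1/E_0)$. This
contradicts \eqref{Psi} if we first fix $E_0$ small and then take $t$ close to
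one.

For such $t$, the value $E_0$ is never a minimizer. The minimizers exceed $E_0$
for small $s$ and lie below it for large $s$. As in Lemma \ref{base}, some $s>0$
has minimizers on both sides of $E_0$. They give different values of the slope
$EG'(-sE)$, so $\cI_G$ is not differentiable there.
\end{proof}

Thus the discrepancy noted in \cite{HTK}, which is small for weak correlation,
can become a qualitative one for strong correlation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Summary}

For uniform PSK inputs, a matched receiver and channel matrices of bounded norm,
the smallest order of leakage compatible with a waterfall is
$\sqrt{\ln\ln n/n}$ per antenna. A channel whose leakage is of smaller order has
a differentiable mutual information, whatever its spectrum. At this order, a
hierarchical channel already has a discontinuous error rate. Large leakage is
only a necessary condition, and we do not claim that the constant $2$ in
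\eqref{main} is optimal.

Two questions remain open. Our example is not a convolution, and we do not know
whether the exponent in Proposition \ref{array} is also sharp among Toeplitz
matrices. In addition, three-dimensional channels of finite range can have
leakage of order $n^{-1/3}$, and our results do not decide whether they can have
a waterfall.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Mean-field estimate for an arbitrary input law}

Here $b$ has an arbitrary law on $\cA_S^N$. Let $z_\ell$ be the rows of $Z$ and
$y_\ell=z_\ell b+\eta_\ell$. Let $W_\gamma=\gamma b+\xi_\gamma$, where $\xi$ is a
complex Brownian motion whose components have variance $\gamma$ at time $\gamma$.
Let $O_{\ell,\gamma}$ consist of the first $\ell$ pairs $(z_k,y_k)$ and the path
$W$ up to time $\gamma$. Define
\[
\iota_{\ell,\gamma}=\ln\frac{P(b\,|\,O_{\ell,\gamma})}{P(b)},\qquad
f_\ell(\gamma)=\frac{\E\iota_{\ell,\gamma}}N .
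\]
Each $f_\ell$ is a profile. Put $D'=D+\sigma+2$, and let $V$ be $1/L$ plus the
average of $L^{-2}\Var\iota_{\ell,\gamma}$ over $0\le\ell<L$ and
$0\le\gamma\le D'\kappa$.

\begin{lemma}\label{MF}
There are $C>0$ and $c\in(0,1]$, depending only on $\sigma$ and $D$, such that
$|f_L-\cT f_0|\le C\kappa V^c$ on $[0,D\kappa]$.
\end{lemma}

Adding one row at a time with a conditional central limit estimate follows Reeves
and Pfister \cite{RP}. Averaging over expanding paths comes from the adaptive
interpolation of Barbier and Macris \cite{BM}.

\begin{proof}
Both $f_L$ and $\cT f_0$ lie between $f_0$ and $f_0+\kappa\sigma$, so we may
assume $V\le1$. Let $\langle\cdot\rangle$, $m$ and $\Sigma$ denote the posterior
average, mean and covariance given $O_{\ell,\gamma}$. Put
\[
v=\frac{\Tr\Sigma}N=1-\frac{|m|^2}N,\qquad E=\E v=f_\ell'(\gamma),\qquad
q_\ell(\gamma)=\Var v+\frac{\E\|\Sigma\|_F^2}{N^2}\le2 .
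\]

\emph{One row.} We claim that
\begin{equation}\label{row}
\psi(E)-Cq_\ell(\gamma)^c\le N\bigl(f_{\ell+1}(\gamma)-f_\ell(\gamma)\bigr)
\le\psi(E).
\end{equation}
Let $p$ be the density of $y_{\ell+1}-z_{\ell+1}m$ given $O_{\ell,\gamma}$ and
$z_{\ell+1}$. Let $\phi$ be the circular Gaussian density of variance
$1+\sigma E$. Since $\E\int p|y|^2=1+\sigma E$, the middle term of \eqref{row}
equals $\psi(E)-\E\int p\ln(p/\phi)$. This proves the upper bound.

For independent posterior samples $x,x'$,
\[
\langle|(x-m)^\dagger(x'-m)|^2\rangle=\|\Sigma\|_F^2,\qquad
\langle|(x-m)^\dagger m|^2\rangle\le N\|\Sigma\|_F,
\]
and $|x-m|^2=Nv-2\re(x-m)^\dagger m$. Hence $|x-m|^2/N$ and $|x-x'|^2/N$ are
within $Cq^{1/4}$ of $E$ and $2E$ in mean, where $q=q_\ell(\gamma)$. Averaging the
characteristic functions over $z_{\ell+1}$ gives, for $u\in\mathbb C$,
\[
\E|\hat p(u)-\hat\phi(u)|^2=e^{-|u|^2/2}\,\E\Bigl\langle
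e^{-\frac{\sigma|u|^2}4\frac{|x-x'|^2}N}
-2e^{-\frac{\sigma|u|^2}4\left(\frac{|x-m|^2}N+E\right)}
+e^{-\frac{\sigma|u|^2}2E}\Bigr\rangle .
\]
This is at most $Cq^{1/4}|u|^2e^{-|u|^2/2}$, so that
$\E\int(p-\phi)^2\le Cq^{1/4}$.

On $|y|^2\le T$ we use $p\ln(p/\phi)-p+\phi\le(p-\phi)^2/\phi$. On $|y|^2>T$ we
use $p\le1/\pi$, and the fact that $\E p$ is a mixture of centred Gaussians of
variance at most $1+4\sigma$. The result is
\[
\E\int p\ln(p/\phi)\le Ce^Tq^{1/4}+C(1+T)e^{-T/(1+4\sigma)} .
\]
The choice $T=\frac18\ln(2/q)$ proves \eqref{row}.

\emph{Fluctuations.} By Bayes' rule and It\^o's formula,
\begin{equation}\label{ito}
\iota_{\ell,\gamma+\delta}-\iota_{\ell,\gamma}
=N\int_\gamma^{\gamma+\delta}v_u\,du
+2\re b^\dagger(\xi_{\gamma+\delta}-\xi_\gamma)
-2\re\int_\gamma^{\gamma+\delta}m_u^\dagger(dW_u-m_u\,du).
\end{equation}
The innovation $W-\int m\,du$ is a Brownian motion, so the last two terms have
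$L^4$ norm at most $C\sqrt{N\delta}$. For $u\ge\gamma$ we also have
\[
\E(v_u-v_\gamma)^2\le4\E|m_u-m_\gamma|^2/N=4\bigl(f'_\ell(\gamma)-f'_\ell(u)\bigr).
\]
Taking $\delta=\alpha\kappa$ with $\alpha=V^{1/3}$, we obtain
\[
\Var v_\gamma\le C\Bigl(f'_\ell(\gamma)-f'_\ell(\gamma+\alpha\kappa)
+\frac{\Var\iota_{\ell,\gamma}+\Var\iota_{\ell,\gamma+\alpha\kappa}}{\alpha^2L^2}
+\frac1{\alpha L}\Bigr).
\]
By \eqref{immse}, $\int_0^\infty N^{-2}\E\|\Sigma\|_F^2\,d\gamma\le1/N$.
Therefore
\begin{equation}\label{avg}
\frac1L\sum_{\ell<L}\frac1\kappa\int_0^{(D'-1)\kappa}q_\ell(\gamma)\,d\gamma
\le CV^{1/3}.
\end{equation}

Now fix $\bar\gamma\in[0,D\kappa]$. Put $\beta=V^{1/6}$, and let $\gamma$ be
uniform on $[\bar\gamma,\bar\gamma+\beta\kappa]$. Replacing $\bar\gamma$ by
$\gamma$ changes $f_L$ and $\cT f_0$ by at most $\beta\kappa$.

\emph{Lower bound.} Starting from $\gamma_L=\gamma$, define backwards
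\[
E_\ell=f'_\ell(\gamma_{\ell+1}),\qquad
\gamma_\ell=\gamma_{\ell+1}+\psi'(E_\ell)/N .
\]
Both $\psi'$ and $f'_\ell$ are nonincreasing, so $d\gamma_\ell/d\gamma\ge1$. All
these points lie in $[0,(D'-1)\kappa]$. By \eqref{avg}, the average of
$q_\ell(\gamma_{\ell+1})$ over $\ell$ and $\gamma$ is at most
$CV^{1/3}/\beta=CV^{1/6}$. By \eqref{row} and concavity of $f_\ell$,
\[
Nf_{\ell+1}(\gamma_{\ell+1})\ge Nf_\ell(\gamma_\ell)+\psi(E_\ell)
-E_\ell\psi'(E_\ell)-Cq_\ell(\gamma_{\ell+1})^c .
\]
Sum over $\ell$. Write $f_0(\gamma_0)=f_0^*(E_*)+\gamma_0E_*$ with
$E_*=f_0'(\gamma_0)$, and use
$\psi(E_\ell)+(E_*-E_\ell)\psi'(E_\ell)\ge\psi(E_*)$. By \eqref{T1},
\[
f_L(\gamma)\ge\cT f_0(\gamma)-\frac CN\sum_{\ell<L}q_\ell(\gamma_{\ell+1})^c .
\]
Averaging over $\gamma$ with Jensen's inequality gives the lower bound, with a
smaller $c$.

\emph{Upper bound.} Let $E_*$ now be a minimizer in \eqref{T2} for $f_0$ at
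$\bar\gamma$. Put $g=\psi'(E_*)\le\sigma$ and $\gamma_\ell=\gamma+(L-\ell)g/N$.
By \eqref{row} and concavity of $\psi$ and $f_\ell$,
\[
Nf_{\ell+1}(\gamma_{\ell+1})\le Nf_\ell(\gamma_\ell)+\psi(E_*)-gE_*
+g\bigl(f'_\ell(\gamma_{\ell+1})-f'_\ell(\gamma_\ell)\bigr).
\]
The average of the last term over $\gamma$ is at most $\sigma^2/(\beta L)$.
Summation gives
$f_L(\bar\gamma)\le\cT f_0(\bar\gamma)+\beta\kappa+\sigma^2\kappa/(\beta L)$,
and $1/L\le V$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{random}}

Let $b$ be uniform, let $Y$ be the output of the channel $R_0$, and put
\[
\iota_{\ell,\gamma}=\ln\frac{P(b\,|\,Y,O_{\ell,\gamma})}{P(b\,|\,Y)},\qquad
0\le\ell\le L,\quad0\le\gamma\le D'\kappa .
\]
Then $\E\iota_{0,\gamma}=Nf(\gamma)$ and $\E\iota_{L,\gamma}=N\E f_Z(\gamma)$. We
reveal a short description of the fluctuations of $\iota$, and apply Lemma
\ref{MF} to the resulting conditional law.

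\emph{The description.} The change of $\iota$ caused by one row $(z,y)$ is
$-|\eta|^2-\ln\langle e^{-|y-zx|^2}\rangle$, where the posterior omits that row.
It lies between $-|\eta|^2$ and $\langle|y-zx|^2\rangle$, so its $L^4$ norm is
bounded. Together with \eqref{ito}, this gives
\begin{equation}\label{lip}
\|\iota_{\ell,\gamma}-\iota_{\ell',\gamma'}\|_4
\le C(|\ell-\ell'|+N|\gamma-\gamma'|+1),\qquad\|\iota_{\ell,\gamma}\|_4\le CL .
\end{equation}
Given $(b,Y)$, the variable $\iota_{\ell,\gamma}$ is a function of the
independent pairs $(z_k,\eta_k)$ and of $\xi_\gamma$. Its gradient in
$\xi_\gamma$ is $2(b-m)$. The Efron--Stein and Gaussian Poincar\'e inequalities
\cite{BLM} therefore give
\begin{equation}\label{condvar}
\E\Var(\iota_{\ell,\gamma}\,|\,b,Y)\le C(L+\gamma N)\le CL .
\end{equation}

Let $k=\lceil L^{1/4}\rceil$, and take an evenly spread $k\times k$ grid of
points $(\ell,\gamma)$. At each grid point, clip
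$\E[\iota_{\ell,\gamma}\,|\,b,Y]$ to $[-kL,kL]$ and round it to a multiple of
$L/k$. By the fourth-moment bound in \eqref{lip}, this changes it by at most
$CL/k$ in $L^2$. Let $\tau$ be the list of results. By \eqref{lip} and
\eqref{condvar}, every $\iota_{\ell,\gamma}$ is within $CL^{3/4}$ in $L^2$ of a
function of $\tau$. The number $T$ of possible values of $\tau$ satisfies
$\ln T\le k^2\ln(2k^2+1)\le CL^{3/4}$.

\emph{Proof of \eqref{mean}.} Put $\omega=(Y,\tau)$. Since $\tau$ is a function
of $(b,Y)$, the new rows and noises are independent of $(b,\omega)$. Thus Lemma
\ref{MF} applies to the law of $b$ given $\omega$. Its information density is
\[
\iota^\omega_{\ell,\gamma}=\iota_{\ell,\gamma}
-\ln P(\tau\,|\,Y,O_{\ell,\gamma})+\ln P(\tau\,|\,Y).
\]
Under either conditioning, $-\ln P(\tau\,|\,\cdot)$ exceeds $\ln T+u$ with
probability at most $e^{-u}$. Consequently
\begin{equation}\label{reveal}
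\|\iota^\omega_{\ell,\gamma}-\iota_{\ell,\gamma}\|_2\le CL^{3/4},\qquad
\E\Var(\iota^\omega_{\ell,\gamma}\,|\,\omega)\le CL^{3/2}.
\end{equation}
Define $f^\omega(\gamma)=N^{-1}\E[\iota^\omega_{0,\gamma}\,|\,\omega]$. By
\eqref{reveal}, the quantity $V$ of Lemma \ref{MF} has mean at most $CL^{-1/2}$.
That lemma, Jensen's inequality and \eqref{reveal} bound the first two terms of
\eqref{mean}. For the third, a row $z$ increases the mutual information by an
amount between $0$ and $|z|^2$. The Efron--Stein inequality then gives
$\Var f_Z(\gamma)\le2\sigma^2L/N^2=2\sigma^2\kappa^2/L$.

\emph{Proof of \eqref{tail}.} By Bayes' rule,
\[
\iota_{0,\gamma}=\gamma N+2\re b^\dagger\xi_\gamma-F(R_0+\gamma)+F(R_0),
\]
where each $F(R)$ has the form
\[
F(R)=\ln\sum_{b'\in\cA_S^N}
\exp\bigl(2\re b'^\dagger(Rb+R^{1/2}\eta)-b'^\dagger Rb'\bigr)
\]
with a standard Gaussian vector $\eta$ independent of $b$. This is a convex and
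$C\sqrt N$-Lipschitz function of $(b,\eta)$. Lipschitz functions of a Gaussian
vector, and convex Lipschitz functions of independent bounded variables, are
sub-Gaussian on the scale of their Lipschitz constant \cite{Talagrand,BLM}.
Apply this first in $\eta$ and then in $b$, and combine the three random terms by
H\"older's inequality. We obtain
\[
\E\exp\bigl(u(\iota_{0,\gamma}-Nf(\gamma))\bigr)\le e^{CNu^2}
\qquad(u\in\mathbb R).
\]
By Jensen's inequality, the same bound holds for
$\E[\iota_{0,\gamma}\,|\,\omega]$. By \eqref{reveal}, this variable differs from
$Nf^\omega(\gamma)$ by at most $CL^{3/4}$ in $L^2$. Hence, for each $\gamma$,
\[
\PP\bigl(|f^\omega(\gamma)-f(\gamma)|>x\kappa/2\bigr)
\le C\bigl(e^{-c\kappa^2N}+L^{-1/2}\bigr).
\]
The function $f^\omega-f$ is $1$-Lipschitz, so a union bound over a grid of mesh
$x\kappa/2$ in $[0,D\kappa]$ proves \eqref{tail}. \qed

\end{document}
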